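\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\DA}{\Delta_{\mathrm A}}

\begin{document}

\title{Minimum Age of Information with Feedback-Free Secondary Nodes: A Staircase Law in Heavy Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A primary node with Bernoulli updates and a first-come first-served buffer shares a multipacket reception channel with $N$ saturated secondary nodes. We ask how small its average age of information can be when the secondary nodes, which use neither feedback nor sensing, follow arbitrary independent stationary schedules with a common duty factor of order $1/N$. In heavy traffic the answer is a staircase. Suppose that slotted ALOHA gives age $N^{\alpha/2+o(1)}$, where $\alpha>0$ is not an integer. Then the ratio of the minimum age to the ALOHA age converges to an explicit constant $\kappa_{\lfloor\alpha\rfloor}$, where $1=\kappa_0>\kappa_1>\cdots$. On the noiseless collision channel these constants decrease to $1/2$. The converse covers all such schedules, and randomized Chinese remainder sequences attain it. We also prove a converse for every finite $N$. It shows that, for a fixed arrival rate and age budget, ALOHA is optimal within $O(1/N)$ in both age and throughput, provided that a secondary transmission harms the primary link at least as much as it harms another secondary link.
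\end{abstract}

\section{Introduction}

Devices that share a channel often want different things from it. A sensor needs its monitor to be up to date, which is measured by the \emph{age of information} (AoI) \cite{KYG}, whereas a data source needs throughput. Kosta, Pappas, Ephremides and Angelakis \cite{Kosta} studied this conflict in a network with one queued primary node and $N$ saturated secondary nodes. They computed both metrics under slotted ALOHA and tuned the access probabilities numerically. Their analysis leaves open whether the resulting trade-off is a limit of uncoordinated access or only a limit of ALOHA. Later work on heterogeneous traffic has addressed energy harvesting \cite{Chen}, scheduling under deadlines \cite{Fount} and selfish networks \cite{Gopal}.

Nodes that neither listen nor coordinate can still choose when to transmit. This is the setting of the channel without feedback of Massey and Mathys \cite{MM}. Since queues favor regular patterns \cite{Hajek}, one expects good schedules to beat coin tossing. For networks in which every node sends updates, this is known: protocol sequences have been designed for AoI \cite{Liu,Shih}, and Zhu et al.\ \cite{Zhu} lower the average age from $eN$ to $2.156N$ with feedback-free backoff. Their constant is optimal within a class of backoff rules, and a gap to their general lower bounds remains. For a primary queue we know of no sharp converse that covers all feedback-free secondary schedules.

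The problem also has an arithmetic side, because the slots left free by periodic interferers form a sieved set. Integers without small prime factors have smaller variance in long intervals than an independent model predicts \cite{HS,MV,Gor}. Our construction uses the same effect. Those works analyze particular sieves, whereas a converse has to handle every possible schedule.

\subsection{Contribution}
We optimize over all independent stationary secondary schedules with a common duty factor $q$.

Our main result, Theorem~\ref{thm:stair}, gives the minimum age when $Nq$ tends to a positive constant and the primary queue is in heavy traffic. ALOHA is asymptotically optimal while its age is $o(\sqrt N)$. The best ratio to ALOHA then drops by an explicit amount each time the age passes one of $N^{1/2},N,N^{3/2},\dots$, and is constant between these powers. At the transition exponents themselves we obtain only the two adjacent steps as bounds.

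The reason for the steps is as follows. A queue with spare service rate $\delta$ averages its channel over about $\delta^{-2}$ slots. A given group of $j$ nodes transmits simultaneously about once in $N^j$ slots. These coincidences can be made regular if $N^j$ is much smaller than $\delta^{-2}$. If $N^j$ is much larger, we prove that they act on the queue as Gaussian noise that no design can cancel.

Theorem~\ref{thm:finite} is an explicit converse for every $N$. In Section~\ref{sec:opt} we use both theorems to treat the design problems of \cite{Kosta} over all feedback-free protocols, under additional conditions on the interference.

\section{System Model}

\subsection{Network Model}
Slots are indexed by $t\in\mathbb Z$. At the start of slot $t$ the primary node generates $A_t$ updates, where the $A_t$ are i.i.d.\ Bernoulli with mean $\lambda\in(0,1)$. Updates wait in an infinite first-come first-served (FCFS) buffer and can be sent in the slot of their generation. The node sends its oldest update in every slot until it is acknowledged.

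Secondary node $i$ is saturated and transmits in slot $t$ if $x_i(t)=1$. A \emph{protocol} with duty factor $q\in(0,1)$ is a family $x_1,\dots,x_N$ of stationary $\{0,1\}$-valued processes with mean $q$, independent of each other, of the arrivals and of the fading. Independence expresses the absence of feedback and sensing. Stationarity expresses the absence of a common time origin. The processes need not be ergodic or identically distributed, so periodic sequences with uniform random offsets and feedback-free backoff rules are included. \emph{ALOHA} is the protocol with i.i.d.\ entries.

\subsection{Physical layer model}
Suppose that $K$ secondary nodes transmit. A primary packet is then decoded with probability $pa^K$. A given secondary packet is decoded with probability $p_sb^{K-1}$ if the primary node is silent, and $c\,p_sb^{K-1}$ otherwise. Fading is independent over slots. The constants $p,p_s\in(0,1]$, $a\in[0,1)$ and $b,c\in[0,1]$ are fixed. This product form is that of the symmetric Rayleigh fading model in \cite{Kosta}. With $0^0=1$, the case $a=b=c=0$ is the collision channel. A primary access probability $q_{pr}<1$ is covered by multiplying $p$ and $1-c$ by $q_{pr}$.

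Put $\beta=1-a$ and $\theta=\beta q$. We realize the primary channel by letting noise \emph{block} a slot with probability $1-p$, and each secondary transmission block it with probability $\beta$, all independently. Let $\sigma_t=1$ if slot $t$ is not blocked and $\sigma_t=0$ otherwise. We write
\[
\pi_t=\E[\sigma_t\mid x]=p\prod_{i=1}^N(1-\beta x_i(t)),\qquad
\mu=\E\sigma_t=p(1-\theta)^N,\qquad \delta=\mu-\lambda .
\]

\subsection{Considered metrics}
The backlog at the end of slot $t$ satisfies $Q_t=(Q_{t-1}+A_t-\sigma_t)^+$. We use the stationary solution of Loynes \cite{Loynes},
\begin{equation}\label{eq:loynes}
Q_t=\sup_{n\ge0}\sum_{t-n<s\le t}(A_s-\sigma_s).
\end{equation}
Let $U_t$ be the generation slot of the newest update delivered by the end of slot $t$, and let $\Gamma_t=t-U_t$. The average age is $\Delta=2+\E\Gamma_0$, where the constant $2$ matches the slot-counting convention of \cite{Kosta}. We set $\Delta=\infty$ if $\Pp[Q_0=\infty]>0$. The aggregate throughput $\mu_{\rm total}$ is the expected number of secondary packets decoded per slot.

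For $\delta>0$, ALOHA has age and throughput \cite{Kosta}
\begin{equation}\label{eq:aloha}
\DA=\frac1\lambda+\frac{1-\lambda}{\delta}-\frac{\lambda}{\mu^2}+\frac\lambda\mu,
\qquad
\mu_{\rm A}=\mu_{\rm free}\Big(1-(1-c)\frac\lambda\mu\Big),
\end{equation}
where $\mu_{\rm free}=p_sNq(1-(1-b)q)^{N-1}$. We denote by $\Delta^*$ the infimum of $\Delta$ over all protocols with given $N$, $q$ and $\lambda$.

\section{Age of Information formulation}

Under a general protocol the service times are dependent, so the calculation behind \eqref{eq:aloha} does not apply. We replace it by identities that hold for every stationary channel independent of the arrivals.

\begin{lemma}\label{lem:age}
Suppose that $Q_0<\infty$ almost surely, and let $\ell$ be the last unblocked slot with $\ell\le0$. Then
\[
\lambda\,\E[\Gamma_0\mid\sigma]=\E[Q_0\mid\sigma]+(1-\lambda)\,\Pp[Q_\ell=0\mid\sigma].
\]
In particular, $\E Q_0\le\lambda\Delta\le\E Q_0+2$.
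\end{lemma}

\begin{proof}
Condition on $\sigma$. For $s\le\ell$ let $g_s$ be the probability that an update generated before slot $s$ is still present at the start of slot $\ell$. By FCFS, this event depends only on arrivals before $s$. The first update generated in $[s,\ell]$, if there is one, is delivered by the end of slot $\ell$ exactly when the event fails. Hence
\[
\Pp[U_\ell<s]=g_s+(1-g_s)(1-\lambda)^{\ell-s+1},\qquad \E Q_\ell=\lambda\sum_{s\le\ell}g_s .
\]
Splitting according to the last arrival gives $\Pp[Q_\ell=0]=\sum_{s\le\ell}\lambda(1-\lambda)^{\ell-s}(1-g_s)$. Summing $\Pp[U_\ell<s]$ over $s\le\ell$ therefore yields $\lambda\E\Gamma_\ell=\E Q_\ell+(1-\lambda)\Pp[Q_\ell=0]$. Finally, $\Gamma_0=\Gamma_\ell+|\ell|$ and $\E Q_0=\E Q_\ell+\lambda|\ell|$.
\end{proof}

\begin{lemma}\label{lem:bal}
Suppose that $\Delta<\infty$. Put $f_n=\Pp[Q_0\ge n]$, $\tilde Q=Q_{-1}+A_0$ and $\Psi=\E[\sigma_0\Gamma_0]$. For $n\ge1$,
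\begin{gather}
\Pp[\tilde Q\ge n,\sigma_0=1]=\lambda f_{n-1},\qquad
\Pp[\tilde Q\ge n,\sigma_0=0]=(1-\lambda)f_n,\label{eq:bal}\\
\Psi=\frac{\mu(1-\lambda)}\lambda+\lambda f_1+\sum_{n\ge2}f_n,\qquad
\E[\sigma_0(\Gamma_{-1}+1)]=\Psi+1.\label{eq:psi}
\end{gather}
\end{lemma}

\begin{proof}
We have $\Pp[\tilde Q\ge n]=(1-\lambda)f_n+\lambda f_{n-1}$ and $f_n=\Pp[\tilde Q\ge n]-\Pp[\tilde Q=n,\sigma_0=1]$. Thus $\Pp[\tilde Q=n,\sigma_0=1]=\lambda(f_{n-1}-f_n)$, which gives \eqref{eq:bal}. It follows that $\Pp[Q_0\ge n,\sigma_0=1]=\lambda f_n$. Inserting this into Lemma~\ref{lem:age} on the event $\sigma_0=1$ gives the formula for $\Psi$. The last identity holds because $\E\Gamma_0=\E\Gamma_{-1}$ and $\Gamma_0=\Gamma_{-1}+1$ when $\sigma_0=0$.
\end{proof}

By \eqref{eq:bal}, $\delta$ is the probability that a slot is unblocked and unused. This probability is positive, since a long enough run without arrivals empties a finite queue. So finite age requires $\delta>0$.

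\section{Network performance analysis}

\subsection{Main results}

\begin{theorem}[Finite networks]\label{thm:finite}
Let $\delta>0$ and $\gamma=1+Nq$. Every protocol satisfies
\[
\Delta\ge\Big(1-\frac{\gamma\theta}{\delta^2}\Big)\DA .
\]
If $a\le b$ and $\Delta<\infty$, then also $\mu_{\rm total}\le\mu_{\rm A}+\gamma\theta\mu_{\rm free}$.
\end{theorem}

When $Nq$ is bounded, the relative error in the age is $O(1/(N\delta^2))$. The next theorem describes what happens when $\delta$ is smaller than $N^{-1/2}$.

\begin{theorem}[Staircase law]\label{thm:stair}
Let $N\to\infty$, with $q$ and $\lambda$ varying so that $Nq\to G\in(0,\infty)$ and $0<\delta\to0$. Put $\bar\mu=pe^{-\beta G}$, $\nu=\beta^2G$ and, for integers $r\ge0$,
\begin{equation}\label{eq:kappa}
\kappa_r=1-\frac{\bar\mu}{2(1-\bar\mu)}\sum_{j=1}^r\frac{\nu^j}{j!}.
\end{equation}
\begin{itemize}
\item[(a)] If $\delta^2N^{r+1}\to\infty$, then $\liminf\Delta^*/\DA\ge\kappa_r$.
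\item[(b)] If $\delta^2\le N^{-r-\xi}$ for a fixed $\xi>0$, then $\limsup\Delta^*/\DA\le\kappa_r$.
\end{itemize}
Consequently, if $\DA=N^{\alpha/2+o(1)}$ and $\alpha>0$ is not an integer, then $\Delta^*/\DA\to\kappa_{\lfloor\alpha\rfloor}$.
\end{theorem}

Theorem~\ref{thm:stair} needs no condition on $b$ or $c$. For its proof, define
\[
v=\bar\mu(1-\bar\mu)+(\bar\mu-\bar\mu^2e^\nu),\qquad
v_r=v+\bar\mu^2\sum_{j>r}\frac{\nu^j}{j!}=2\bar\mu(1-\bar\mu)\kappa_r .
\]
The two terms of $v>0$ are the limits of $\Var A_t$ and of $\E[\pi_t(1-\pi_t)]$. Since $\delta\DA\to1-\bar\mu$, Lemma~\ref{lem:age} reduces both parts of the theorem to comparing $\delta\,\E Q_0$ with $v_r/2$. In particular, the same law holds for the mean backlog. Throughout, $C$ denotes a constant that may depend on fixed parameters but not on $N$.

\subsection{Converse for finite networks}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
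Assume $\Delta<\infty$. The idea is to silence forever the nodes that block slot $0$. Let $T$ be the set of these nodes, and use a superscript $T$ for the network without them. Given $T$ and the noise in slot $0$, the other nodes are independent, and each is conditioned not to block slot $0$. This is their law in the reduced network given $\sigma_0=1$. Silencing nodes cannot increase backlog or age. Hence, for $Y=\mathbf 1\{\tilde Q\ge n\}$ and for $Y=\Gamma_{-1}+1$,
\begin{equation}\label{eq:remove}
\E[Y\mid\sigma_0=0]\ge\E\big[\,\E^T[Y\mid\sigma_0=1]\;\big|\;\sigma_0=0\big].
\end{equation}

The same holds if we start from a network in which $j$ nodes are already silent. Such a network has service rate $\mu_j=\mu(1-\theta)^{-j}$. Since $1-(1-\theta)^n\ge n\theta/(1+n\theta)$, it satisfies
\[
\E[\,|T|\mid\sigma_0=0]=\frac{(N-j)\theta}{1-\mu_j}\le\gamma .
\]
Put $\rho_j=\lambda(1-\mu_j)/(\mu_j(1-\lambda))$, $\rho=\rho_0$ and $\theta'=\theta/(1-\mu)$, so that $\rho_j\ge\rho(1-j\theta')$. By \eqref{eq:bal} and \eqref{eq:remove}, this network has
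\[
f_n\ge\rho_j\,\E\big[(1-\theta)^{|T|}f^T_{n-1}\;\big|\;\sigma_0=0\big].
\]
Induction on $n$, simultaneously for all reduced networks, gives
\begin{equation}\label{eq:tail}
f_n\ge\rho^n\Big(1-\theta'\Big(nj+\frac{\gamma n(n+1)}2\Big)\Big).
\end{equation}
Here we use $\prod(1-e_i)^+\ge1-\sum e_i$ for $e_i\ge0$. In the degenerate case $\mu_j=1$ we have $j\theta'\ge1$, and \eqref{eq:tail} is trivial.

For ALOHA, Lemma~\ref{lem:bal} gives $f_n=\rho^n$ and $\Psi_{\rm A}+1=\mu(\DA-1)$. Put $w=\theta'\rho/(1-\rho)^3$. By \eqref{eq:psi} and \eqref{eq:tail}, a network with $j$ silent nodes has $\Psi\ge\Psi_{\rm A}-(j+\gamma)w$. Applying \eqref{eq:remove} to $\Gamma_{-1}+1$ in the original network, we obtain
\begin{align*}
\E\Gamma_0&\ge\Psi+\frac{1-\mu}\mu\,\E\big[(1-\theta)^{|T|}(\Psi^T+1)\;\big|\;\sigma_0=0\big]\\
&\ge\Psi_{\rm A}-\gamma w+\frac{1-\mu}\mu\big((1-\gamma\theta)(\Psi_{\rm A}+1)-2\gamma w\big).
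\end{align*}
Since $1-\rho=\delta/(\mu(1-\lambda))$, this yields
\[
\DA-\Delta\le\gamma\theta(1-\mu)\DA+\frac{2\gamma w}\mu
=\gamma\theta\Big((1-\mu)\DA+\frac{2\lambda\mu(1-\lambda)^2}{\delta^3}\Big).
\]
Each term in the last bracket is at most $\DA/(2\delta^2)$, because $\delta\le\mu$ and $\DA\ge(1-\lambda)/\delta$. This proves the age bound.

For the throughput, let $P_z$ denote the law of a node's schedule reweighted by $z^{x(0)}$ and normalized. Node $i$ has throughput $(\mu_{\rm free}/N)(1-(1-c)\Pp_i[\tilde Q\ge1])$. Here, under $\Pp_i$, the nodes are independent, node $i$ is conditioned on $x_i(0)=1$, and every other node has its law $P_b$.

If $a\le b$, then $P_b=(1-\eta)P_a+\eta\,\Pp[\,\cdot\mid x(0)=1]$ for some $\eta\in[0,q]$. Silence node $i$ and the set $T'$ of nodes that use the second component. The remaining nodes have their laws $P_a$, which is their joint law given $\sigma_0=1$ in the reduced network. By \eqref{eq:bal},
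\[
\Pp_i[\tilde Q\ge1]\ge\frac\lambda\mu\,\E(1-\theta)^{1+|T'|}\ge\frac\lambda\mu-\gamma\theta .
\]
Summing over $i$ completes the proof.
\end{proof}

\subsection{Schedules that attain each step}

We use a randomized variant of protocol sequences based on the Chinese remainder theorem (CRT); see \cite{SW} for deterministic ones.

\begin{proof}[Proof of Theorem~\ref{thm:stair}(b)]
For $r=0$ use ALOHA. Let $r\ge1$, assume without loss of generality that $\xi<1$, and put $\tau=\xi/6$ and $R=\lceil N^{r+\tau}\rceil$. For large $N$, the prime number theorem provides distinct primes $P_1,\dots,P_N$ in $[N\ln N,N\ln^2N]$. Put $w_i=\lceil qP_i\rceil$ and $q_i=w_i/P_i$. Then $q_i/q\to1$ uniformly, and $w=\max_i w_i=O(\ln^2N)$.

Node $i$ divides time into epochs of $R$ slots, with a uniform random offset. In each epoch it draws a fresh uniform $w_i$-subset of the residues modulo $P_i$. Let $y_i(t)$ indicate that the residue of $t$ lies in the current subset. When $y_i(t)=1$, the node transmits with probability $q/q_i$. This is a protocol with duty factor $q$. We condition on the offsets, and all estimates below are uniform in them.

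Given $y$, the $\sigma_t$ are independent with means
\[
\pi'_t=\mu\prod_i(1+e_i(t)),\qquad e_i(t)=-\frac{\theta}{q_i(1-\theta)}\,(y_i(t)-q_i).
\]
For an interval $I$ of length $O(R)$, put $\Xi_I=\sum_{t\in I}(A_t-\sigma_t+\delta)$ and $\Phi_S=\sum_{t\in I}\prod_{i\in S}e_i(t)$.

\emph{Variance.} By independence, $\Var\sum_{t\in I}\pi'_t=\mu^2\sum_{S\ne\emptyset}\E\Phi_S^2$. For $|S|\le r$, split $I$ into boundedly many pieces on which no node of $S$ changes epoch. The CRT gives
\begin{equation}\label{eq:crt}
\sum_{t\in I}\prod_{i\in S}y_i(t)=|I|\prod_{i\in S}q_i+O(w^r).
\end{equation}
When we expand $\Phi_S$ for $1\le|S|\le r$, the main terms cancel, so $|\Phi_S|\le Cw^r$. These sets contribute $O(N^rw^{2r})=o(R)$.

For $|S|>r$, write $\E\Phi_S^2=\sum_{t,t'}\prod_{i\in S}\E[e_i(t)e_i(t')]$. Since $\E e_i(t)^2=(\nu+o(1))/N$, the terms with $t=t'$ total $|I|\sum_{j>r}\nu^j/j!+o(R)$. For $t\ne t'$, the $i$th factor is $O(1/N)$ if $P_i$ divides $t-t'$, which happens for at most $r$ nodes, and it is $O(1/N^2)$ otherwise. So the absolute values of the factors sum to $O(1/N)$, and these terms total $O(R^2N^{-r-1})=o(R)$. Adding the variance of the arrivals and the conditional variance of $\sigma$ gives
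\begin{equation}\label{eq:var}
\Var\Xi_I=v_r|I|+o(R).
\end{equation}

\emph{Higher moments.} Put $Y_S=\sum_{t\in I}\prod_{i\in S}e_i(t)\prod_{i<\min S}(1+e_i(t))$, with $\min\emptyset=N+1$. Telescoping gives
\[
Y_S=\Phi_S+\sum_{i<\min S}Y_{S\cup\{i\}} .
\]
Given the schedules of $S$, the last sum is a martingale in $i$. For fixed $s\ge2$, the Burkholder and Minkowski inequalities bound its $L^s$ norm by $C\sqrt N\max_i\|Y_{S\cup\{i\}}\|_s$. For $|S|=r$, \eqref{eq:crt} and $0\le\prod(1+e_i)\le C$ give $|Y_S|\le C(RN^{-r}+w^r)\le CN^\tau$. Descending to $S=\emptyset$, we get $\|Y_\emptyset-|I|\|_s\le CN^{r/2+\tau}$. The rest of $\Xi_I$ is a sum of bounded centered terms that are independent given $y$, so its norm is $O(\sqrt R)$. Hence
\begin{equation}\label{eq:mom}
\|\Xi_I\|_s\le CN^{r/2+\tau}.
\end{equation}

\emph{Backlog.} Fix an integer $M\ge2$. Going backward from slot $0$, cut time into cycles, each made of a long block of $(M-1)R$ slots and a short block of $R$ slots. Different long blocks meet different epochs, so their sums $\Xi$ are i.i.d. The same holds for the short blocks. Let $Z_n$ be the largest $|\Xi_I|$ over the initial segments $I$ of cycle $n\ge0$. For a large fixed $s\ge6$, \eqref{eq:mom} gives
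\[
\|Z_n\|_s\le C(MR)^{1/s}N^{r/2+\tau}\le CN^{r/2+2\tau}.
\]

Kingman's bound \cite{Kingman} states that a random walk with step mean $-g<0$ and step variance $V$ has expected supremum at most $V/(2g)$. Fix $\eta\in(0,1/2)$. In \eqref{eq:loynes}, assign fractions $1-2\eta$, $\eta$ and $\eta$ of the drift to the long blocks, the short blocks and the $Z_n$. By \eqref{eq:var},
\[
\delta\,\E Q_0\le\frac{v_r}{2(1-2\eta)}+\frac{v_r}{2\eta M}+\E\sup_{n\ge0}(\delta Z_n-\eta\delta^2MRn)+o(1).
\]
The expectation on the right is at most
\[
\eta+\sum_{n\ge0}\E(\delta Z_0-\eta-\eta\delta^2MRn)^+
\le\eta+\delta\,\E Z_0+\frac{\E(\delta Z_0)^s}{2\eta^{s-1}\delta^2MR}.
\]
Since $\delta\le N^{-r/2-3\tau}$, this is $\eta+O(N^{-\tau})+O(N^{-(s-5)\tau})$. Letting $N\to\infty$, then $M\to\infty$, then $\eta\to0$ gives $\limsup\delta\,\E Q_0\le v_r/2$.
\end{proof}

\subsection{Structure of protocols with small backlog}\label{sec:struct}

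We turn to Theorem~\ref{thm:stair}(a). Put $k=r+1$ and $L=\delta^{-2}$, so that $L\to\infty$ and $L=o(N^k)$. It suffices to consider a sequence of protocols with $\E Q_0=O(\sqrt L)$.

For an interval $I$ of length $O(L)$, let $X_I=\sum_{t\in I}(\pi_t-\mu)$. By \eqref{eq:loynes} and Jensen's inequality, $\E Q_0\ge\E(-X_I-\delta|I|)^+$. Since $X_I$ is centered,
\begin{equation}\label{eq:L1}
\E|X_I|=O(\sqrt L).
\end{equation}
A lower bound on $\Var X_I$ would not prove the theorem, because variance carried by rare events need not produce backlog. We first transfer the problem to a discrete cube, on which \eqref{eq:L1} does control second moments.

Fix a power of two $m\ge2$. Each node draws $m$ independent \emph{copies} of its schedule and then selects one of them using $\log_2m$ fair bits. This does not change the protocol. We call the collection $\mathcal P$ of all copies the \emph{pool}. From now on, norms and inner products are taken over the bits with $\mathcal P$ fixed, and $\|\cdot\|$ is the $L^2$ norm.

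Expand functions in the Walsh characters $\chi_V$, where $V$ is a set of bits, and let $u(V)$ be the set of nodes that own a bit of $V$. For a set $S$ of nodes, let $f_S$ be the part of the expansion of $f$ with $u(V)=S$. If $\bar x_i(t)$ is the fraction of the copies of node $i$ that are active in slot $t$, then
\begin{equation}\label{eq:omega}
\omega(t,t',S):=\langle(\pi_t)_S,(\pi_{t'})_S\rangle
=p^2\prod_{i\in S}\beta^2\Cov(x_i(t),x_i(t')\mid\mathcal P)\prod_{i\notin S}(1-\beta\bar x_i(t))(1-\beta\bar x_i(t')).
\end{equation}
The \emph{degree} of $(t,t')$ is the number of copies active in $t$ or $t'$. We have $\|\pi_t\|^2\le\E[\pi_t\mid\mathcal P]\le\exp(-\beta\sum_i\bar x_i(t))$. So a pair of degree $D$ satisfies
\begin{equation}\label{eq:decay}
\sum_S|\omega(t,t',S)|\le\|\pi_t\|\,\|\pi_{t'}\|\le e^{-\beta D/(2m)}.
\end{equation}

A triple $(t,t',S)$ with $t,t'\in I$, possibly equal, has \emph{order} $|S|$. We call it
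\begin{itemize}
\item \emph{linked} if every node of $S$ has a copy active in $t$ and a copy active in $t'$;
\item \emph{mixed} if it is linked and, for some node of $S$, these two copies can be chosen different;
\item \emph{pure} if it is linked and not mixed;
\item \emph{clean} if it is pure and its degree is $|S|$.
\end{itemize}
In a pure triple, each node of $S$ has exactly one copy active in $t$ or $t'$, and that copy is active in both. By \eqref{eq:omega}, $\omega$ vanishes on triples that are not linked, is nonnegative on pure triples, and equals $p^2(\beta^2(m-1)/m^2)^{|S|}$ on clean triples.

Let $Y^{\rm lk}_j(D)$ and $Y^{\rm mx}_j(D)$ count the linked and the mixed triples of order $j$ and degree at most $D$. Let $Y^{\rm cl}_j$ count the clean triples of order $j$. Let $\Omega_j$ be the sum of $|\omega|$ over the mixed triples of order $j$.

\begin{lemma}\label{lem:struct}
Under the assumptions of this subsection, the following hold for fixed $m$ and fixed $j,D\ge1$.
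\begin{itemize}
\item[(i)] $\E\|X_I\|=O(\sqrt L)$.
\item[(ii)] $\E\sqrt{Y^{\rm lk}_j(D)}=O(\sqrt L+LN^{-j/2})$.
\item[(iii)] $\E\sqrt{\Omega_j}=o(\sqrt L)$ if $j\ge k$.
\item[(iv)] If $z_t\in[0,1]$ depends only on the state of the pool in slot $t$, then $\Var\sum_{t\in I}z_t=o(L^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\Lambda=\E\|X_I\|<\infty$, $b_0=|I|$, and $b_j=\E\sqrt{Y^{\rm cl}_j}$ for $j\ge1$. In Steps 1--3 the constants do not depend on $D$. We use the following fact twice. Suppose that each of $Y$ objects is retained with conditional probability at least $\eta$, and that $Y'$ objects are retained. Then
\begin{equation}\label{eq:thin}
\E\sqrt{Y'}\ge\eta\,\E\sqrt Y,
\end{equation}
because $\sqrt{Y'}\ge Y'/\sqrt Y$ when $Y>0$.

\emph{Step 1: pure triples.} For a fixed set $\mathcal U$ of nodes, let $Y^{\mathcal U}_j(D)$ count the pure triples of order $j$ with $S\subseteq\mathcal U$ for which at most $D$ copies belonging to $\mathcal U$ are active in $t$ or $t'$. Keep each copy belonging to $\mathcal U$ independently with probability $1/(2D)$, and redraw all other copies. The new pool has the same law as the old one. A counted triple is clean in the new pool with probability at least
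\[
(2D)^{-j}\Big(1-\frac1{2D}\Big)^D(1-2q)^{mN}\ge\frac1{CD^j}.
\]
By \eqref{eq:thin}, $\E\sqrt{Y^{\mathcal U}_j(D)}\le CD^jb_j$. For $j=0$ this bound is trivial.

\emph{Step 2: mixed triples.} For a mixed triple, let $S'\ne\emptyset$ be the set of nodes of $S$ for which different copies can be chosen. Then $(t,t',S\setminus S')$ is pure. Choose $\mathcal U$ uniformly at random, and retain the triple if $S\cap\mathcal U=S\setminus S'$. This has probability $2^{-j}$.

Condition on $\mathcal U$ and its copies. A node outside $\mathcal U$ has two different copies active in $t$ and $t'$, respectively, with probability at most $m^2q^2$. So the expected number of retained triples of degree at most $D$ is at most $\sum_{i<j}Y^{\mathcal U}_i(D)(Nm^2q^2)^{j-i}$. Jensen's inequality, \eqref{eq:thin} and Step 1 give the first bound below. Summing it over $D$ with \eqref{eq:decay} gives the second:
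\begin{equation}\label{eq:mixed}
\E\sqrt{Y^{\rm mx}_j(D)}\le CD^j\sum_{i<j}N^{-(j-i)/2}b_i,\qquad
\E\sqrt{\Omega_j}\le C\sum_{i<j}N^{-(j-i)/2}b_i .
\end{equation}

\emph{Step 3: induction on the order.} For $j\ge1$,
\[
\|X_I\|^2\ge\sum_{|S|=j}\sum_{t,t'\in I}\omega(t,t',S)\ge Y^{\rm cl}_j/C-\Omega_j .
\]
Thus $b_j\le C(\Lambda+\E\sqrt{\Omega_j})$. Induction using \eqref{eq:mixed} gives $b_j\le C(\Lambda+LN^{-j/2})$. Therefore
\begin{equation}\label{eq:linked}
\E\sqrt{Y^{\rm lk}_j(D)}\le CD^j(\Lambda+LN^{-j/2}),\qquad
\E\sqrt{\Omega_j}\le C(\Lambda N^{-1/2}+LN^{-j/2}).
\end{equation}

\emph{Step 4: the bound on $\Lambda$.} For $J\ge k$, write $X_I=X^{\le J}+X^{>J}$ according to the size of $S$. A pair $(t,t')$ that contributes to $\|X^{>J}\|^2$ has degree greater than $J$ and belongs to a linked triple of order $k$. By \eqref{eq:decay}, \eqref{eq:linked} and $L\le N^k$,
\[
\E\|X^{>J}\|\le C(\Lambda+\sqrt L)\sum_{D>J}D^ke^{-\beta D/(4m)}\le\tfrac12(\Lambda+\sqrt L)
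\]
for a large constant $J$.

Bonami's inequality \cite[Ch.~9]{OD} states that $\|f\|_4\le3^{n/2}\|f\|$ for a polynomial $f$ of degree $n$ on the cube. The degree of $X^{\le J}$ is at most $J\log_2m$. Applying H\"older's inequality to $\|X^{\le J}\|^2=\langle X^{\le J},X_I\rangle$ gives
\[
\|X^{\le J}\|\le C\|X_I\|_{4/3}\le C\sqrt{\|X_I\|_1\|X_I\|}.
\]
Taking expectations, we get $\Lambda\le C\sqrt{\Lambda\,\E|X_I|}+\frac12(\Lambda+\sqrt L)$. With \eqref{eq:L1} this proves (i). Then (ii) and (iii) follow from \eqref{eq:linked}.

\emph{Step 5: averaging.} Let $\varrho(t,t')=\sum_i\Pp[x_i(t)=x_i(t')=1]$. Since $Y_1^{\rm cl}\le|I|^2$,
\[
(1-2q)^{mN}\sum_{t,t'\in I}\varrho(t,t')\le\E Y_1^{\rm cl}\le|I|\,b_1=o(L^2).
\]
Coupling copy by copy shows that the joint law of the pool states in $t$ and $t'$ is within $2m(\varrho(t,t')+Nq^2)$ of the product law in total variation. This bounds $|\Cov(z_t,z_{t'})|$ and proves (iv).
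\end{proof}

\subsection{A Gaussian component that cannot be cancelled}

The next lemma concerns functions on a cube. Its first conclusion is a central limit theorem of the kind proved by de Jong \cite{dJ}, and its overlap condition plays the role of the contraction condition of Nualart and Peccati \cite{NP}. The second conclusion says that the rest of a sparse function cannot offset its Gaussian part.

For a family $\mathcal V$ of sets of bits, write $\deg Z=\#\{V\in\mathcal V:V\supseteq Z\}$.

\begin{lemma}\label{lem:gauss}
Let $L\to\infty$, $1/L\le\epsilon\to0$ and $B=\ln(1/\epsilon)$, and fix $d$. Suppose that functions $F_1,\dots,F_d$ and a family $\mathcal V$, all depending on $L$, satisfy the following.
\begin{itemize}
\item[(1)] $\|F_l\|\le C$, and $F_l$ has at most $CL$ nonzero Walsh coefficients.
\item[(2)] $\mathcal V$ consists of at most $CL$ nonempty sets of size at most $C$, and $|\hat F_l(V)|\le B/\sqrt L$ for $V\in\mathcal V$.
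\item[(3)] $\deg Z\le CBL\epsilon$ for $Z\ne\emptyset$. Also, $\deg Z\cdot\deg Z'\le CB^2L\epsilon$ whenever nonempty sets $Z,Z'$ partition a member of $\mathcal V$.
\end{itemize}
Put $H_l=\sum_{V\in\mathcal V}\hat F_l(V)\chi_V$ and $F_l^\perp=F_l-\hat F_l(\emptyset)-H_l$. If the covariance matrix of $H=(H_1,\dots,H_d)$ converges, then $H$ converges in law to the centered Gaussian vector with the limiting covariance. Moreover, $\langle F_l^\perp,f(H)\rangle\to0$ for every bounded continuous $f$.
\end{lemma}

\begin{proof}
Call a tuple of members of $\mathcal V$ \emph{bad} if it has two intersecting entries that are unequal or that meet a third entry. Fix $n$. We claim that there are $O(L^nB\sqrt\epsilon)$ bad $2n$-tuples in which no bit occurs exactly once.

Write the entries as lists of variables, with one variable for each distinct bit. There are boundedly many such patterns, so fix one. Its tuples are bounded in number by the sum, over assignments of bits to variables, of a product of $2n$ indicators of membership in $\mathcal V$. Each indicator has $\ell^2$ norm $O(\sqrt L)$.

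Let $V_1,V_2$ be two entries that make the pattern bad, and let $Z$ be the set of variables that occur only in these two. Sum the product of their two indicators over the variables of $Z$, and call the result $g$. Every remaining variable occurs in at least two of the remaining $2n-1$ factors. Applying Cauchy--Schwarz to one variable at a time therefore bounds the count by $CL^{n-1}\|g\|_{\ell^2}$.

If $Z=\emptyset$, then $\|g\|_{\ell^2}^2$ is at most a constant times the number of intersecting pairs in $\mathcal V$, which is $O(BL^2\epsilon)$. Otherwise, badness shows that $Z$ is a proper subset of one of the two entries, say $V_1$. Now $\|g\|_{\ell^2}^2$ counts quadruples $(V_1,V_2,V_1',V_2')$ in which the primed entries arise by reassigning $Z$. Choose $V_1$, then $V_1'\supseteq V_1\setminus Z$, then $V_2\supseteq Z$. These determine $V_2'$. By (3) there are $O(B^2L^2\epsilon)$ choices. This proves the claim.

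Let $H_{l_1}\diamond\cdots\diamond H_{l_n}$ denote the product expanded over pairwise disjoint sets only, with the empty product equal to $1$. Define the remainder $\mathcal R$ by
\begin{equation}\label{eq:wick}
H_{l_1}\cdots H_{l_n}=\sum_{\mathcal M}\ \prod_{\{i,j\}\in\mathcal M}\langle H_{l_i},H_{l_j}\rangle\mathop{\diamond}_{i\text{ unmatched}}H_{l_i}\ +\ \mathcal R,
\end{equation}
where $\mathcal M$ runs over the partial matchings of $\{1,\dots,n\}$. Expand the product and the sum over $n$-tuples from $\mathcal V$, using $\chi_V^2=1$. A tuple that is not bad occurs exactly once in each. So $\mathcal R$ is a sum over bad tuples with coefficients $O((B/\sqrt L)^n)$. In $\|\mathcal R\|^2$, only $2n$-tuples in which every bit occurs an even number of times contribute. The claim gives $\|\mathcal R\|^2=O(B^{2n+1}\sqrt\epsilon)\to0$.

Nonempty $\diamond$-products have mean zero. Hence \eqref{eq:wick} shows that all moments of $H$ converge to the Gaussian moments, which proves the first conclusion.

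The function $F_l^\perp$ is orthogonal to constants and to every $H_{l'}$. A $\diamond$-product of $n\ge2$ factors has Walsh coefficients $O((B/\sqrt L)^n)$. By (1) and Cauchy--Schwarz, its inner product with $F_l^\perp$ is $O(\sqrt L(B/\sqrt L)^n)$, which tends to zero since $B\le\ln L$. So $\langle F_l^\perp,P(H)\rangle\to0$ for every polynomial $P$. By the convergence of the law and of all moments, $\|(f-P)(H)\|$ converges to the $L^2$ norm of $f-P$ under the limiting Gaussian law. Polynomials are dense in that space, which proves the second conclusion.
\end{proof}

\subsection{Converse for the staircase}

\begin{proof}[Proof of Theorem~\ref{thm:stair}(a)]
We keep the setting of Section~\ref{sec:struct}. Fix $\zeta$ with $0<\zeta<v_r-v$. Choose $m$, and then $D\ge k$, so that
\begin{equation}\label{eq:zeta}
\bar\mu^2\sum_{j\ge k}\frac{(\nu(1-1/m))^j}{j!}-\frac{mG}D>\zeta .
\end{equation}
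Fix $h>0$ and $d\ge1$. For $0\le l\le d$, put $I_l=(-l\lfloor hL\rfloor,0]$ and $F_l=\delta X_{I_l}$. Set
\[
\epsilon=\frac1L+\frac1N+\frac L{N^k},\qquad B=\ln\frac1\epsilon,\qquad s_j=1+\frac L{N^j}.
\]
The symbols $O_{\Pp}$ and $o_{\Pp}$ denote bounds in probability over the pool.

\emph{Step 1: most light slots are good.} A node is \emph{present} in a slot if one of its copies is active there. A slot of $I_d$ is \emph{light} if at most $D$ copies are active in it. Let $n(S)$ be the number of light slots in which all nodes of $S$ are present. A light slot is \emph{good} if every nonempty set $S$ of nodes present in it satisfies
\[
n(S)\le Bs_{|S|},\qquad\text{and}\qquad\max_l\|(X_{I_l})_S\|\le B\ \text{ if }|S|\ge k .
\]

By Lemma~\ref{lem:struct}(ii), $\sum_{|S|=j}n(S)^2\le Y_j^{\rm lk}(2D)=O_{\Pp}(Ls_j)$. So the first condition fails in $O_{\Pp}(L/B)$ light slots. By Lemma~\ref{lem:struct}(i), the second condition fails for $O_{\Pp}(L/B^2)$ sets $S$. Each such set that satisfies the first condition affects at most $2B$ light slots. Thus only $o_{\Pp}(L)$ light slots are not good.

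\emph{Step 2: the hypotheses of Lemma~\ref{lem:gauss}.} Let $\mathcal S$ consist of all sets of at least $k$ nodes that are present together in some good slot. Put $\mathcal V=\{V:u(V)\in\mathcal S\}$. Hypothesis (2) holds by construction.

For $Z\ne\emptyset$ we have $\deg Z\le(2m)^DBs_{|u(Z)|}$. If $Z$ and $Z'$ partition a member of $\mathcal V$, then $|u(Z)|+|u(Z')|\ge k$. Hypothesis (3) follows, since $s_1\le L\epsilon$ and $s_is_j\le2L\epsilon$ for $i,j\ge1$ with $i+j\ge k$.

If $n$ copies are active in slot $t$, then $\pi_t$ has at most $m^n$ nonzero coefficients, and $\E m^n\le(1+mq)^{mN}=O(1)$. Together with Lemma~\ref{lem:struct}(i), this gives hypothesis (1) with a constant that is $O_{\Pp}(1)$.

\emph{Step 3: the variance of $H$.} Let $z_t=\mathbf 1\{t\text{ light}\}\sum_{|S|\ge k}\omega(t,t,S)$, which lies in $[0,1]$. By \eqref{eq:omega}, independence and Jensen's inequality,
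\[
\E\,\omega(t,t,S)\ge\mu^2\big(\beta^2q(1-q)(1-1/m)\big)^{|S|}.
\]
A slot fails to be light with probability at most $mNq/D$. So \eqref{eq:zeta} gives $\liminf\E z_t>\zeta$.

Put $H_0=0$, let $0\le l<l'\le d$, and take $I=I_{l'}\setminus I_l$. Only mixed triples can have $\omega<0$. By Step 1 and Lemma~\ref{lem:struct}(iii),(iv),
\begin{equation}\label{eq:incr}
\|H_{l'}-H_l\|^2=\frac1L\sum_{S\in\mathcal S}\sum_{t,t'\in I}\omega(t,t',S)
\ge\frac1L\Big(\sum_{t\in I\text{ good}}z_t-\sum_{j=k}^D\Omega_j\Big)
\ge\zeta(l'-l)h-o_{\Pp}(1).
\end{equation}

\emph{Step 4: comparison with Brownian motion.} Let $W$ be a standard Brownian motion. For $y\in\mathbb R^d$, with $y_0=0$, define
\[
\varphi(y)=\E\max_{0\le l\le d}\big(\sqrt v\,W(lh)-lh-y_l\big).
\]
Define $\psi$ in the same way with $v+\zeta$ in place of $v$. Both functions are convex and Lipschitz, their difference is bounded, and $\varphi$ is smooth because $v>0$.

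Write $A_t-\sigma_t=(A_t-\lambda-\sigma_t+\pi_t)-\delta-(\pi_t-\mu)$. Given $x$, the terms in the first bracket are independent, centered and bounded. By Lemma~\ref{lem:struct}(iv), applied to the first copies, their conditional variances sum to $vhL+o_{\Pp}(L)$ on each $I_l\setminus I_{l-1}$. The central limit theorem in Wasserstein distance, applied given $x$, and \eqref{eq:loynes} therefore give
\begin{equation}\label{eq:phi}
\delta\,\E Q_0\ge\E\varphi(F)-o(1).
\end{equation}

Let $\bar F=\E[F\mid\mathcal P]$. We show that
\begin{equation}\label{eq:neg}
\big(\psi(\bar F)-\E[\varphi(F)\mid\mathcal P]\big)^+\to0\quad\text{in probability}.
\end{equation}
Outside a set of pools of arbitrarily small probability, the $O_{\Pp}$ and $o_{\Pp}$ bounds above hold uniformly. Take any sequence of the remaining pools. Pass to a subsequence along which $\bar F\to y$ and the covariance of $H$ converges. By convexity,
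\[
\varphi(F)\ge\varphi(y+H)+\nabla\varphi(y+H)\cdot(F^\perp+\bar F-y).
\]
By Lemma~\ref{lem:gauss}, the average of the right side over the bits tends to $\E\varphi(y+H^\infty)$. Here $H^\infty$ is centered Gaussian, and by \eqref{eq:incr} its increments have variance at least $\zeta(l'-l)h$.

The Sudakov--Fernique inequality \cite{Chat} states that if two Gaussian vectors have equal means, and every difference of coordinates has at least as large a variance in the first as in the second, then the first has at least as large an expected maximum. Hence $\E\varphi(y+H^\infty)\ge\psi(y)$, which proves \eqref{eq:neg}.

The variable in \eqref{eq:neg} is bounded, since $\E[\varphi(F)\mid\mathcal P]\ge\varphi(\bar F)$. Thus \eqref{eq:phi}, Jensen's inequality and $\E\bar F=0$ give
\[
\liminf\delta\,\E Q_0\ge\liminf\E\psi(\bar F)\ge\psi(0).
\]
As $d\to\infty$ and then $h\to0$, $\psi(0)$ tends to $\E\sup_{t\ge0}(\sqrt{v+\zeta}\,W(t)-t)=(v+\zeta)/2$. Letting $\zeta\uparrow v_r-v$ completes the proof.
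\end{proof}

\section{Optimization formulation}\label{sec:opt}

The two design problems of \cite{Kosta} are to minimize $\Delta$ subject to $\mu_{\rm total}\ge\mu_{\min}$, and to maximize $\mu_{\rm total}$ subject to $\Delta\le\Delta_{\max}$. We now let both the duty factor and the protocol vary, with $\lambda<p$ fixed. Deleting transmissions independently at random lowers $q$ and cannot increase the age. So $\Delta^*$ is nondecreasing in $q$.

\subsection{Bounded age}

\begin{corollary}\label{cor:fixed}
Suppose that $a\le b$ or $c=1$, and fix $\Delta_{\max}<\infty$. There is a constant $C$ such that, for all large $N$ and every protocol with $\Delta\le\Delta_{\max}$, ALOHA with the same duty factor satisfies
\[
\DA\le\Delta+C/N,\qquad\mu_{\rm A}\ge\mu_{\rm total}-C/N .
\]
\end{corollary}

\begin{proof}
The condition $\delta>0$ forces $N\theta\le\ln(1/\lambda)$. So $\gamma\theta=O(1/N)$ and $\mu_{\rm free}=O(1)$. Choose $\delta_0\in(0,p-\lambda)$ with $(1-\lambda)/\delta_0>2\Delta_{\max}$. For large $N$, Theorem~\ref{thm:finite} gives $\Delta^*>\Delta_{\max}$ at $\delta=\delta_0$. By monotonicity, every feasible protocol has $\delta>\delta_0$. Theorem~\ref{thm:finite} now gives the age bound, and the throughput bound when $a\le b$. When $c=1$, every protocol has throughput $\mu_{\rm free}$.
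\end{proof}

The condition $a\le b$ says that a secondary transmission harms the primary link at least as much as another secondary link. It includes the collision channel. Under it, the curve \eqref{eq:aloha} gives the limiting age--throughput trade-off of all feedback-free protocols at bounded age.

\subsection{Maximum throughput under a growing age budget}

Suppose that $c=1$, so that the primary transmitter does not disturb the secondary receivers. Let $q^*$ solve $\mu=\lambda$, and put $G=\beta^{-1}\ln(p/\lambda)$, the limit of $Nq^*$. Suppose also that $(1-b)G<1$. Then, for large $N$, $\mu_{\rm free}$ increases on $(0,q^*]$, and the throughput is limited by the stability of the primary queue. Let $\mu_{\max}$ be the value of $\mu_{\rm free}$ at $q^*$.

\begin{corollary}\label{cor:grow}
Let $c=1$, $(1-b)G<1$ and $\Delta_{\max}=N^{\alpha/2}$, where $\alpha>0$ is not an integer. The supremum of $\mu_{\rm total}$ over all protocols with $\Delta\le\Delta_{\max}$ is
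\[
\mu_{\max}-\big(\kappa_{\lfloor\alpha\rfloor}+o(1)\big)\,
\frac{(1-\lambda)\,p_s\,e^{-(1-b)G}\,(1-(1-b)G)}{\beta\lambda\,\Delta_{\max}} .
\]
For ALOHA the same formula holds with $1$ in place of $\kappa_{\lfloor\alpha\rfloor}$.
\end{corollary}

\begin{proof}
If $\delta$ is a constant multiple of $1/\Delta_{\max}$, Theorem~\ref{thm:stair} gives $\Delta^*\sim\kappa_{\lfloor\alpha\rfloor}(1-\lambda)/\delta$. By monotonicity, the infimum of the feasible $\delta$ is $(\kappa_{\lfloor\alpha\rfloor}+o(1))(1-\lambda)/\Delta_{\max}$. As $\delta\to0$, we have $\delta\sim\beta\lambda N(q^*-q)$ and
\[
\mu_{\max}-\mu_{\rm free}\sim p_se^{-(1-b)G}(1-(1-b)G)\,N(q^*-q).
\]
Substitution gives the formula. For ALOHA, use $\DA\sim(1-\lambda)/\delta$.
\end{proof}

\section{Numerical Results}

Table~\ref{tab} evaluates the limits \eqref{eq:kappa} for $p=1$. On the collision channel, $\sum_{j\ge1}\nu^j/j!=(1-\bar\mu)/\bar\mu$, so the steps decrease to exactly $1/2$. A larger secondary load moves more of this gain to the later steps. The second and fourth rows have the same limiting service rate. The gain is smaller in the fourth row, because more of the channel's randomness comes from fading, which scheduling cannot remove.

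\begin{table}[h]
\centering
\caption{Limiting ratio of the minimum age to the ALOHA age}\label{tab}
\begin{tabular}{cc|ccccc}
$a$&$G$&$\kappa_0$&$\kappa_1$&$\kappa_2$&$\kappa_3$&$\lim_r\kappa_r$\\\hline
0&0.5&1&0.615&0.518&0.502&0.500\\
0&1&1&0.709&0.564&0.515&0.500\\
0&2&1&0.843&0.687&0.583&0.500\\
0.5&2&1&0.855&0.818&0.812&0.811
\end{tabular}
\end{table}

For a finite example, take $p=1$, $a=0$, $N=1000$, $q=0.0005$ and $\lambda=0.3$. Then $\gamma\theta/\delta^2<0.008$. By Theorem~\ref{thm:finite}, no protocol with this duty factor improves on the ALOHA age by more than $0.8\%$.

\section{Conclusion}

We have determined the minimum heavy-traffic age of a primary FCFS queue over all feedback-free secondary protocols with a common duty factor of order $1/N$, except at the transition exponents. Relative to ALOHA, it follows a staircase with one step for each group size whose coincidences can be made regular on the time scale of the queue. At bounded age, ALOHA is within $O(1/N)$ of the optimal age--throughput trade-off when $a\le b$ or $c=1$.

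Three questions remain open. For integer $\alpha\ge1$, our bounds place the limit points of $\Delta^*/\DA$ in $[\kappa_\alpha,\kappa_{\alpha-1}]$ but do not describe the transition. The throughput converse does not cover $a>b$ with $c<1$. Finally, Corollary~\ref{cor:grow} is proved only for $c=1$.

\begin{thebibliography}{99}
\bibitem{Kosta} A. Kosta, N. Pappas, A. Ephremides, and V. Angelakis, ``Age of information and throughput in a shared access network with heterogeneous traffic,'' arXiv:1806.08776, 2018.
\bibitem{KYG} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{Chen} Z. Chen, N. Pappas, E. Bj\"ornson, and E. G. Larsson, ``Optimizing information freshness in a multiple access channel with heterogeneous devices,'' arXiv:1910.05144, 2019.
\bibitem{Fount} E. Fountoulakis, T. Charalambous, A. Ephremides, and N. Pappas, ``Scheduling policies for AoI minimization with timely throughput constraints,'' arXiv:2109.04784, 2021.
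\bibitem{Gopal} S. Gopal, S. K. Kaul, R. Chaturvedi, and S. Roy, ``Coexistence of age and throughput optimizing networks: A spectrum sharing game,'' arXiv:1909.02863, 2019.
\bibitem{MM} J. L. Massey and P. Mathys, ``The collision channel without feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, 1985.
\bibitem{Hajek} B. Hajek, ``Extremal splittings of point processes,'' \emph{Math. Oper. Res.}, vol. 10, 1985.
\bibitem{Liu} F. Liu, W. S. Wong, Y.-H. Lo, Y. Zhang, C. S. Chen, and G. Xing, ``Age of information for periodic status updates under sequence based scheduling,'' \emph{IEEE Trans. Commun.}, vol. 71, 2023.
\bibitem{Shih} Y.-L. Shih, Y.-H. Lo, Y. Zhang, and Y. Miao, ``User-irrepressible sequences for multiple-packet reception,'' arXiv:2611.27248, 2026.
\bibitem{Zhu} Y. Zhu, Y. Lin, Y.-H. Lo, K. W. Shum, and Y. Zhang, ``Age of information in random access channels without feedback,'' arXiv:2612.03090, 2026.
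\bibitem{HS} M. Hausman and H. N. Shapiro, ``On the mean square distribution of primitive roots of unity,'' \emph{Comm. Pure Appl. Math.}, vol. 26, 1973.
\bibitem{MV} H. L. Montgomery and R. C. Vaughan, ``On the distribution of reduced residues,'' \emph{Ann. of Math.}, vol. 123, 1986.
\bibitem{Gor} O. Gorodetsky, ``The variance of integers without small prime factors in short intervals,'' arXiv:2111.00853, 2021.
\bibitem{Loynes} R. M. Loynes, ``The stability of a queue with non-independent inter-arrival and service times,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 58, 1962.
\bibitem{SW} K. W. Shum and W. S. Wong, ``Construction and applications of CRT sequences,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{Kingman} J. F. C. Kingman, ``Some inequalities for the queue GI/G/1,'' \emph{Biometrika}, vol. 49, 1962.
\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge Univ. Press, 2014.
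\bibitem{dJ} P. de Jong, ``A central limit theorem for generalized multilinear forms,'' \emph{J. Multivariate Anal.}, vol. 34, 1990.
\bibitem{NP} D. Nualart and G. Peccati, ``Central limit theorems for sequences of multiple stochastic integrals,'' \emph{Ann. Probab.}, vol. 33, 2005.
\bibitem{Chat} S. Chatterjee, ``An error bound in the Sudakov--Fernique inequality,'' arXiv:math/0510424, 2005.
\end{thebibliography}

\end{document}
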